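# Persistent Maratos effect and iteration lower bounds for an inexact restoration method in electronic structure calculations

Claude

*Autonomous unpublished manuscript*

**Abstract** Francisco, Martínez, Martínez and Pisnitchenko proposed a globally convergent inexact restoration method for minimization over orthogonal projection matrices of rank $N$. Their quadratic convergence theorem assumes that the line search eventually accepts unit steps. We show that this assumption fails on open sets of initial points, and we quantify the loss. To a nondegenerate minimizer, under mild conditions on the parameters, we associate an explicit number $\kappa$. If $\kappa>1$, as always happens for linear objectives, the worst local convergence factor with exact Newton directions lies between $1-2/(\kappa+1)$ and $1-1/(3\kappa+3)$. For quadratic objectives there are nearly feasible initial points from which no choice of directions halves the error, in the Schatten 4-norm, in fewer than $\kappa/8$ iterations. Finally, for large $N$, the published implementation needs $\Theta(\sqrt N\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$ on a perfectly conditioned linear problem, from a relatively open set of feasible initial points. All results assume exact arithmetic.

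**Keywords** Constrained optimization · Inexact restoration · Hartree-Fock · Maratos effect · Lower bounds

## 1 Introduction

In an orthonormal basis of $K$ functions, a closed-shell system with $N<K$ electron pairs is described by a density matrix that solves

$$\text{Minimize } f(X)\quad\text{subject to}\quad X\in\mathcal G=\{X=X^T \mid X^2=X,\ \operatorname{Trace}(X)=N\}. \tag{1}$$

The energy $f$ is quadratic in the Hartree-Fock model, and linear when the Fock matrix is frozen. For large systems one wants to avoid diagonalization, with a number of iterations that does not grow with the size of the system.

Francisco, Martínez, Martínez and Pisnitchenko [1] solve (1) by Inexact Restoration (IR). Each iteration minimizes a Lagrangian on a tangent space and returns to $\mathcal G$ by matrix multiplications. Global convergence comes from the line search of Fischer and Friedlander [2]. Local quadratic convergence is derived from [3] under several hypotheses, one of which is that the step size $t_k$ equals 1 for all large $k$. The authors of [1] identify this as their most serious hypothesis and relate it to the Maratos effect. They leave open when it holds.

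It has been known since Maratos [4] that a merit function may reject a good step arbitrarily close to a solution; see [5] for a classical remedy. Within IR, sharp Lagrangian merit functions were used in [6, 7], a nonmonotone line search was introduced in [8], and upper complexity bounds for a related algorithm were proved in [9]. We are not aware of earlier lower bounds for the method of [1], or of a determination of its local rate without the unit-step hypothesis.

An isolated rejection says little about the rate. What matters here is that the acceptance test has memory: its tolerance is of the order of the squared length of the previous step. A short step therefore forces the next one to be short. We obtain the following results. The first three concern a nondegenerate minimizer, under Assumption A of Sect. 3.

1. For linear objectives and Newton directions, one rejected unit step near the solution causes all later unit steps to be rejected (Theorem 4.1).
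2. The worst local rate with Newton directions is governed by an explicit number $\kappa$. For $\kappa>1$ it is $1-\Theta(1/\kappa)$. For $\kappa<1$ and an Aufbau minimizer, convergence is two-step quadratic (Theorem 4.2). Linear objectives have $\kappa>1$, whichever norm measures infeasibility.
3. For quadratic objectives and the merit function of [1], the worst-case loss of order $\kappa$ cannot be avoided by changing the directions (Theorem 5.1).
4. On Function 2 of [1], whose reduced Hessian at the solution is the identity, the implementation of [1] takes $\Theta(\sqrt N\log(1/\epsilon))$ iterations from an explicit relatively open set of feasible points, when $N$ is large (Theorem 6.1).

These results are compatible with the conditional Theorem 4.2 of [1]. They show that its unit-step hypothesis cannot be removed.

The remaining sections are arranged as follows:

- Section 2 recalls the algorithm.
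- Section 3 contains local estimates and the definition of $\kappa$.
- Section 4 determines the worst local rate with Newton directions.
- Section 5 gives the lower bound for arbitrary directions.
- Section 6 analyzes the example with feasible initial points.
- Section 7 discusses the scope of the results.

**Notation**

- $\mathbb S$ is the space of real symmetric $K\times K$ matrices, with $\langle U,V\rangle=\operatorname{Trace}(UV)$ and Frobenius norm $\|\cdot\|_F$. We assume $f\in C^3(\mathbb S)$ and $1\le N<K$.
- $\Omega=\{X\in\mathbb S\mid\operatorname{Trace}(X)=N\}$.
- $\mathcal S(Y)=\{E\in\mathbb S\mid YE+EY=E\}$ is the tangent subspace at $Y\in\mathcal G$.
- $R(X)$ is a point of $\mathcal G$ nearest to $X$ in the Frobenius norm. It projects onto eigenvectors associated with the $N$ largest eigenvalues of $X$ [1, Proposition 3.1].
- $|U|_4=\|U^2\|_F^{1/2}$ is the Schatten 4-norm on $\mathbb S$. For vectors, $|v|$ and $|v|_4$ are the $\ell_2$ and $\ell_4$ norms.

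## 2 Inexact restoration method

Fix a norm $\|\cdot\|$ on $\mathbb S$, called the *merit norm*, and put $h(X)=\|X^2-X\|$. With the Frobenius norm, the following is Algorithm 4.1 of [1], with its inequalities rearranged.

**Algorithm 2.1**

**Step 0. Initialization.** Choose $\gamma,\mu,\theta_{-1}\in(0,1)$, $\tau>0$ and $X_0\in\Omega$. Set $k=0$.

**Step 1. Restoration.** Set $Y_k=R(X_k)$ and $h_k=h(X_k)$. Let $G_k$ be the orthogonal projection of $\nabla f(Y_k)$ onto $\mathcal S(Y_k)$. Stop if $G_k=0$.

**Step 2. Penalty parameter.** Let $\theta_k$ be the largest number of the form $\theta_{k-1}2^{-j}$, $j\ge0$, for which

$$\sigma_k:=(\tfrac12-\theta_k)h_k-\theta_k[f(Y_k)-f(X_k)]\ge0. \tag{2}$$

**Step 3. Direction.** Choose $E_k\in\mathcal S(Y_k)$ such that $\|E_k\|_F\ge\mu\|G_k\|_F$ and, for $t\in[0,\tau]$,

$$f(Y_k+tE_k)-f(Y_k)+\gamma t\|E_k\|_F^2\le0. \tag{3}$$

**Step 4. Line search.** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ that satisfies (3) and

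$$\Delta_k(t):=\theta_k[f(Y_k+tE_k)-f(Y_k)]+(1-\theta_k)h(Y_k+tE_k)-\sigma_k\le0. \tag{4}$$

Set $X_{k+1}=Y_k+t_kE_k$, increase $k$ and return to Step 1.

The update is printed as $X_k+t_kE_k$ in [1]. This is a misprint: the point tested in the line search, and used in [1, Sect. 5], is $Y_k+t_kE_k$.

The multiplier estimate [1, (58)] is $\Lambda(Y)=\nabla f(Y)-Y\nabla f(Y)-\nabla f(Y)Y$. The *Newton direction* at $Y$ is the minimizer on $\mathcal S(Y)$ of

$$\langle\nabla f(Y),E\rangle+\tfrac12a_Y(E),\qquad a_Y(E)=\nabla^2f(Y)[E,E]+2\langle\Lambda(Y),E^2\rangle .$$

For quadratic $f$ this is the tangent subproblem [1, (59)].

## 3 Properties of the matricial problem

We begin with an explicit form of restoration from a tangent space. It is closely related to the spectral description in [1, Lemma 3.3].

**Lemma 3.1** *Let $Y\in\mathcal G$, $E\in\mathcal S(Y)$ and $X=Y+E$. Then $X\in\Omega$, $X^2-X=E^2$ and*

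$$2R(X)-I=(2X-I)(I+4E^2)^{-1/2}. \tag{5}$$

*Moreover,*

$$R(X)=X+O(\|E\|_F^2),\qquad |R(X)-Y|_4\le|E|_4. \tag{6}$$

*Proof* Put $S=2Y-I$. Then $S^2=I$ and $SE=-ES$. Hence $\operatorname{Trace}(E)=0$ and $(2X-I)^2=I+4E^2$, which is $X^2-X=E^2$. The right side of (5) is the matrix sign of $2X-I$. It has $N$ positive eigenvalues, because $S+2tE$ is nonsingular for all $t$. This proves (5) and the first part of (6). Using $SE=-ES$ again,

$$(R(X)-Y)^2=\tfrac12\big[I-(I+4E^2)^{-1/2}\big].$$

The second part of (6) follows from $0\le1-(1+4x)^{-1/2}\le2x$ for $x\ge0$. □

Fix a KKT point $Y_*$, that is, a point of $\mathcal G$ that commutes with $A=\nabla f(Y_*)$. Put $\Lambda_*=\Lambda(Y_*)=(I-2Y_*)A$ and, for $U\in\mathbb S$,

$$a(U)=a_{Y_*}(U),\qquad b(U)=\nabla^2f(Y_*)[U,U],\qquad n(U)=\|U^2\|. \tag{7}$$

The Lagrangian $L(X)=f(X)+\langle\Lambda_*,X^2-X\rangle$ has zero gradient and Hessian form $a$ at $Y_*$.

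Take an orthonormal basis in which $Y_*=\operatorname{Diag}(I_N,0)$ and $A=\operatorname{Diag}(\alpha_1,\dots,\alpha_K)$. We then have the standard splitting (see, for example, [10])

$$a(U)=b(U)+2\sum_{i\le N<p}(\alpha_p-\alpha_i)U_{ip}^2,\qquad U\in\mathcal S(Y_*). \tag{8}$$

The point $Y_*$ is *Aufbau* if all the differences $\alpha_p-\alpha_i$ in (8) are nonnegative.

Let $\mathcal Z(Y)=\{Z\in\mathbb S\mid ZY=YZ,\ \langle2Y-I,Z\rangle=0\}$, and define

$$\lambda=\min_{0\ne U\in\mathcal S(Y_*)}\frac{a(U)}{n(U)},\qquad M=\max_{0\ne Z\in\mathcal Z(Y_*)}\frac{\langle\Lambda_*,Z\rangle}{\|Z\|}. \tag{9}$$

A matrix $U\in\mathcal S(Y_*)$ anticommutes with $2Y_*-I$, so $U^2\in\mathcal Z(Y_*)$. Therefore

$$|a(U)-b(U)|\le2M\,n(U),\qquad U\in\mathcal S(Y_*). \tag{10}$$

The following assumption is in force until the end of Sect. 5.

**Assumption A** We have $a(U)>2\gamma\|U\|_F^2$ for all nonzero $U\in\mathcal S(Y_*)$. Also, $2\theta(1+M)\ne1$ for all $\theta\in\mathcal P=\{\theta_{-1}2^{-j}\mid j\ge0\}$.

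The first condition says that $Y_*$ is a nondegenerate local minimizer and that $\gamma$ is small enough. The second excludes finitely many values of $\theta_{-1}$. We set

$$\theta_*=\max\{\theta\in\mathcal P\mid2\theta(1+M)<1\},\qquad \kappa=\frac1{\theta_*\lambda}. \tag{11}$$

In Sects. 3–5, constants in $O(\cdot)$ may depend on the problem, the merit norm and the parameters. They do not depend on $k$, $t$, $\theta_k$ or $X_0$. We write $a(U,V)$ and $a_Y(U,V)$ for the bilinear forms associated with $a$ and $a_Y$.

**Lemma 3.2** *If $X\in\Omega$ and $\delta=\|X-Y_*\|_F$ is small, then*

$$f(R(X))-f(X)=\langle\Lambda_*,X^2-X\rangle+O(\delta h(X))\le(M+O(\delta))h(X). \tag{12}$$

*If $Y\in\mathcal G$, $e=Y-Y_*$ and $\varepsilon=\|e\|_F$ is small, then $e$ is within distance $\varepsilon^2$ of both $\mathcal S(Y)$ and $\mathcal S(Y_*)$. For $V\in\mathcal S(Y)$,*

$$f(Y)-f(Y_*)=\tfrac12a(e)+O(\varepsilon^3),\qquad\langle\nabla f(Y),V\rangle=a(e,V)+O(\varepsilon^2\|V\|_F). \tag{13}$$

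*The Newton direction $E$ at $Y$ exists and, for $t\in[0,1]$,*

$$E=-e+O(\varepsilon^2),\qquad R(Y+tE)-Y_*=(1-t)e+O(t\varepsilon^2). \tag{14}$$

*Proof* For (12), put $Y=R(X)$ and $V=X-Y$. The matrix $V$ is traceless, commutes with $Y$ and satisfies $\|V\|_F\le\delta$. Thus

$$X^2-X=(2Y-I)V+V^2,\qquad(2Y-I)V\in\mathcal Z(Y),\qquad\|V\|_F=O(h(X)).$$

We have $f(Y)-f(X)=L(Y)-L(X)+\langle\Lambda_*,X^2-X\rangle$, and $\nabla L=O(\delta)$ between $X$ and $Y$. This gives the equality in (12). Next, $Y=QY_*Q^T$ for an orthogonal $Q=I+O(\delta)$, and $\mathcal Z(Y)=Q\mathcal Z(Y_*)Q^T$. So $X^2-X$ is within $O(\delta h(X))$ of $\mathcal Z(Y_*)$, and the inequality follows.

Now let $Y\in\mathcal G$ be any point near $Y_*$. Idempotency gives $Ye+eY-e=e^2$ and $Y_*e+eY_*-e=-e^2$. The map $V\mapsto YV+VY-V$ vanishes on $\mathcal S(Y)$ and is an isometry on its orthogonal complement. The same is true at $Y_*$, which proves the distance assertion.

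Both formulas in (13) are Taylor expansions of $L$, since $L=f$ on $\mathcal G$ and $\langle\nabla L(Y),V\rangle=\langle\nabla f(Y),V\rangle$ for $V\in\mathcal S(Y)$.

Finally, $a_Y=a+O(\varepsilon)$ is uniformly positive definite on $\mathcal S(Y)$. Let $\bar e$ be the projection of $e$ onto $\mathcal S(Y)$. The Newton equation and (13) give $a_Y(E+\bar e,V)=O(\varepsilon^2\|V\|_F)$ for $V\in\mathcal S(Y)$. Hence $E=-e+O(\varepsilon^2)$, and (6) completes the proof. □

Along a run we write

$$e_k=Y_k-Y_*,\qquad\varepsilon_k=\|e_k\|_F,\qquad u_k=e_k/\varepsilon_k .$$

By Lemma 3.2, $u_k$ is within $O(\varepsilon_k)$ of a unit vector of $\mathcal S(Y_*)$. Inequalities between $a$, $b$ and $n$ on that subspace therefore hold at $u_k$ up to $O(\varepsilon_k)$.

We can now describe the slow initial points. Fix a minimizer $\bar u$ in (9) with $\|\bar u\|_F=1$. For $\eta>0$, let $\mathcal U_\eta$ be the interior, relative to $\Omega$, of the set of $X_0$ for which

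$$\theta_0=\theta_*,\qquad0<\varepsilon_0<\eta,\qquad\|u_0-\bar u\|_F<\eta,\qquad\|X_0-Y_0\|_F<\varepsilon_0^3 .$$

On this set $\sigma_0=O(\varepsilon_0^3)$.

**Lemma 3.3** *If $X_k$ is close enough to $Y_*$, then $\theta_k\ge\min\{\theta_{k-1},\theta_*\}$. For every $\eta>0$, the open set $\mathcal U_\eta$ is nonempty and has $Y_*$ in its closure.*

*Proof* The first assertion follows from (2), (12) and $2\theta_*(1+M)<1$.

For the second, take $Y=R(Y_*+\varepsilon\bar u)$ with $\varepsilon>0$ small, and write $Y=QY_*Q^T$ with $Q=I+O(\varepsilon)$ orthogonal. Let $Z$ attain the maximum in (9). For $0<\beta\ll\varepsilon^3$, put

$$X_0=Y+\beta(2Y-I)QZQ^T .$$

Then $X_0\in\Omega$, $R(X_0)=Y$ and $X_0^2-X_0=\beta QZQ^T+O(\beta^2)$. By (12),

$$f(Y)-f(X_0)=(M+O(\varepsilon))h(X_0).$$

Each of the finitely many $\theta\in\mathcal P$ larger than $\theta_*$ has $2\theta(1+M)>1$, and so violates (2) when $\varepsilon$ is small. The value $\theta_*$ satisfies (2) strictly. These strict inequalities, and the other conditions that define $\mathcal U_\eta$, hold in a neighborhood of $X_0$. □

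## 4 Step sizes with Newton directions

A *Newton run* is a run of Algorithm 2.1 that uses the Newton direction throughout a fixed neighborhood of $Y_*$. Abbreviate $\theta=\theta_k$, $a=a(u_k)$, $b=b(u_k)$ and $n=n(u_k)$. Lemmas 3.1 and 3.2 give, for $t\in(0,1]$,

$$\Delta_k(t)+\sigma_k=t\varepsilon_k^2\Big[-\theta a+t\big(\tfrac12\theta b+(1-\theta)n\big)+O(\varepsilon_k)\Big], \tag{15}$$

$$f(Y_k+tE_k)-f(Y_k)+\gamma t\|E_k\|_F^2=t\varepsilon_k^2\big[-a+\tfrac12tb+\gamma+O(\varepsilon_k)\big]. \tag{16}$$

By (13), (14) and (16), Newton directions meet the requirements of Step 3 near $Y_*$ when $\tau$ and $\mu$ are small enough. We assume this whenever we speak of Newton runs. By (14), both $Y_{k+1}$ and $X_{k+1}$ lie within $(1-t_k/2)\varepsilon_k$ of $Y_*$ once $\varepsilon_k$ is small. Thus a Newton run does not leave a small ball around $Y_*$.

The next lemma describes the memory of the line search.

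**Lemma 4.1** *In a Newton run, suppose that $\varepsilon_{k-1}>0$ is small and $s=t_{k-1}\le\frac12$. Put $w=(\frac12-\theta)n-\frac12\theta(a-b)$. Then $w\ge-O(\varepsilon_k)$ and, for $t\in(0,1]$,*

$$\frac{\Delta_k(t)}{\varepsilon_k^2}=\frac t2\big[tn-(2-t)\theta a\big]+\Big(t^2-\frac{s^2}{(1-s)^2}\Big)w+O(\varepsilon_k). \tag{17}$$

*In particular, for $2s\le t\le1$,*

$$\frac{\Delta_k(t)}{\varepsilon_k^2}\ge\frac t2\big[tn-(2-t)\theta a\big]-O(\varepsilon_k). \tag{18}$$

*Proof* Since $s\le\frac12$, (14) gives $E_{k-1}=-e_k/(1-s)+O(\varepsilon_k^2)$ and $\|X_k-Y_*\|_F=O(\varepsilon_k)$. Also, $X_k^2-X_k=s^2E_{k-1}^2$ and $\langle\Lambda_*,u_k^2\rangle=\frac12(a-b)$. Substituting (12) into (2), we obtain

$$\sigma_k=\frac{s^2}{(1-s)^2}\,\varepsilon_k^2\,[w+O(\varepsilon_k)].$$

As $\sigma_k\ge0$, we have $w\ge-O(\varepsilon_k)$. Formula (17) follows from (15) and the identity

$$\tfrac12\theta b+(1-\theta)n=w+\tfrac12(n+\theta a).$$

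Finally, $t\ge2s$ implies $t\ge s/(1-s)$, which gives (18). □

Our first consequence applies to any Newton run, whatever its initial point.

**Theorem 4.1** *Let Assumption A hold. Suppose that $b(U)<2n(U)$ for all nonzero $U\in\mathcal S(Y_*)$, as is the case when $f$ is linear. There is $\delta>0$ such that, if a Newton run has $0<\varepsilon_j<\delta$ and $t_j<1$ for one index $j$, then*

$$t_k\le\tfrac12\ \text{ for all }k\ge j,\qquad Y_k\to Y_*,\qquad\liminf_{k\to\infty}\varepsilon_{k+1}/\varepsilon_k\ge\tfrac12 .$$

*Proof* By compactness there is $c>0$ with $2n(U)-b(U)\ge c\,a(U)$ on $\mathcal S(Y_*)$. Suppose that $k>j$ and $t_{k-1}\le\frac12$. By Lemma 4.1,

$$n-\theta a=\theta(2n-b)+2w\ge c\,\theta a-O(\varepsilon_k).$$

Hence $n-\theta a\ge cn/(1+c)-O(\varepsilon_k)$. Since $n$ is bounded away from zero on unit vectors, (18) gives $\Delta_k(1)>0$ when $\delta$ is small. By induction, $t_k\le\frac12$ for all $k\ge j$.

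By Lemma 3.3, $\theta_k\ge\min\{\theta_j,\theta_*\}$. Then (15) and (16) bound $t_k$ away from zero. The last two assertions follow from (14). □

The steps can be much shorter than $\frac12$. The following theorem determines the worst case within a factor of six.

**Theorem 4.2** *Let Assumption A hold.*

1. *Every Newton run that starts close enough to $Y_*$ reaches or converges to $Y_*$, with $t_k\ge1/(3\kappa+3)$ at every iteration. If the run is infinite, then*
$$\limsup_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_k}\le1-\frac1{3(\kappa+1)} .$$
2. *If $\kappa>1$ and $\eta$ is small enough, every Newton run with $X_0\in\mathcal U_\eta$ satisfies, for all $k\ge0$,*
$$t_k\le\min\Big\{\frac12,\frac2{\kappa+1}\Big\},\qquad\varepsilon_k\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\varepsilon_0 .$$
3. *If $\kappa<1$ and $Y_*$ is Aufbau, every Newton run that starts close enough to $Y_*$ takes a unit step in at least one of any two consecutive iterations. Hence $\varepsilon_{k+2}=O(\varepsilon_k^2)$.*

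*Proof* In all three cases $\theta_k\ge\theta_*$ for all $k$, by Lemma 3.3.

*Part 1.* On $\mathcal S(Y_*)$ we have $n\le a/\lambda\le\kappa\theta a$. Since $2M/\lambda<\kappa$, (10) gives $b\le(1+\kappa)a$. Let $t\le2/(3\kappa+3)$. The brackets in (15) and (16) are then at most

$$-\frac{2\theta_*a}{3\kappa+3}+O(\varepsilon_k)\qquad\text{and}\qquad-\frac23a+\gamma+O(\varepsilon_k),$$

respectively. Both are negative near $Y_*$. Since $\sigma_k\ge0$, every such $t$ passes both tests, so $t_k\ge1/(3\kappa+3)$. The rate follows from (14). We also obtain $\sum_k\varepsilon_k=O(\varepsilon_0)$.

*Part 2.* Let $T$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that exceeds $1/(\kappa+1)$. Then $T\le\min\{\frac12,2/(\kappa+1)\}$. Since $\theta_*a(\bar u)=n(\bar u)/\kappa$, the quantity

$$T\,n(u)-(1-T)\theta_*a(u)$$

is positive at $u=\bar u$. It is therefore at least some $c>0$ on a ball $\mathcal B$ centered at $\bar u$.

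Note that $\theta_k=\theta_*$ for all $k$. We show by induction that $u_k\in\mathcal B$ and $t_k\le T$. Suppose that $t_j\le T$ for all $j<k$. By (14), $u_{j+1}=u_j+O(\varepsilon_j)$ for these $j$. Hence $\|u_k-\bar u\|_F\le\eta+O(\varepsilon_0)$, and $u_k\in\mathcal B$ when $\eta$ is small.

If $k\ge1$, inequality (18) holds for $t\in[2T,1]$ by Lemma 4.1. It also holds for $k=0$. Indeed, $\sigma_0=O(\varepsilon_0^3)$, so (15) gives (17) with $s=0$, while (10) gives $w\ge[\frac12-\theta_*(1+M)]n-O(\varepsilon_0)>0$. In both cases,

$$\Delta_k(t)/\varepsilon_k^2\ge2Tc-O(\varepsilon_k)>0\qquad\text{for }2T\le t\le1 .$$

Thus $t_k\le T$, which completes the induction.

By (14), $\varepsilon_{k+1}\ge(1-T)(1-O(\varepsilon_k))\varepsilon_k$. Since $\sum_k\varepsilon_k=O(\eta)$, we get $\varepsilon_k\ge\frac12(1-T)^k\varepsilon_0$ for small $\eta$.

*Part 3.* By (8), $b\le a$ on $\mathcal S(Y_*)$. So (16) is negative for all $t\in(0,1]$. Since $n\le\kappa\theta a<\theta a$ on $\mathcal S(Y_*)$, the bracket in (15) at $t=\frac12$ is at most $-\theta a/4+O(\varepsilon_k)$. Hence $t_k\in\{\frac12,1\}$ for all $k$.

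If $t_{k-1}=\frac12$, the coefficient of $w$ in (17) vanishes at $t=1$, and

$$\Delta_k(1)/\varepsilon_k^2=\tfrac12(n-\theta a)+O(\varepsilon_k)\le-\tfrac12(1-\kappa)\theta_*a+O(\varepsilon_k)<0 .$$

So $t_k=1$, and (14) gives the conclusion. □

At Aufbau minimizers, $\kappa=1$ is thus the threshold between two-step quadratic convergence from all nearby points and linear convergence from an open set.

To estimate $\kappa$, work in the basis used in (8). For $i\le N<p$, let $U^{ip}\in\mathcal S(Y_*)$ have ones in positions $(i,p)$ and $(p,i)$ and zeros elsewhere. Let $\bar\alpha$ be the mean of the $\alpha_j$, and let $\varsigma\ge0$ be given by $\varsigma^2=K^{-1}\sum_j(\alpha_j-\bar\alpha)^2$.

**Corollary 4.1** *Let Assumption A hold.*

1. *If $b(U)\le2n(U)$ for at least one nonzero $U\in\mathcal S(Y_*)$, then $\kappa>1$. In particular, $\kappa>1$ for linear $f$ and every merit norm.*
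2. *For the Frobenius merit norm and all $i\le N<p$,*
$$\kappa>\frac{2\sqrt2\,(1+\varsigma\sqrt K)}{a(U^{ip})}.$$
3. *Suppose that $f$ is linear, $\theta_{-1}\ge\frac14$ and the merit norm is the trace norm. Then $\kappa\le(4+2W)/\Gamma$, where $W=\max_j\alpha_j-\min_j\alpha_j$ and $\Gamma=\min_{i\le N<p}(\alpha_p-\alpha_i)$.*

*Proof* By (11), $\kappa>2(1+M)/\lambda$. If $\theta_{-1}\ge\frac14$, then also $\kappa\le4(1+M)/\lambda$. Under the hypothesis of Part 1, (10) gives $\lambda\le2(1+M)$, so $\kappa>1$.

For $Z\in\mathcal Z(Y_*)$ and every real $c$,

$$\langle\Lambda_*,Z\rangle=\langle(I-2Y_*)(A-cI),Z\rangle .$$

For $c=\bar\alpha$, the matrix $(I-2Y_*)(A-cI)$ belongs to $\mathcal Z(Y_*)$. In the Frobenius norm this gives $M=\varsigma\sqrt K$, and Part 2 follows from $n(U^{ip})=\sqrt2$.

In the trace norm, taking $c$ at the midpoint of the spectrum gives $M\le W/2$. Moreover $n(U)=\|U\|_F^2$, so $\lambda=\Gamma$ by (8). This proves Part 3. □

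For the Hartree-Fock energy of [1], with two-electron integrals expressed in the same basis, direct substitution gives

$$b(U^{ip})=4(3g_{ipip}-g_{iipp}).$$

With the merit function of [1], a single occupied-virtual pair satisfying $3g_{ipip}-g_{iipp}\le1/\sqrt2$ therefore forces $\kappa>1$. Furthermore, $\kappa$ grows at least like $\sqrt K$ along any family of problems in which $\varsigma$ stays bounded away from zero and some $a(U^{ip})$ stays bounded.

## 5 A lower bound for arbitrary directions

Step 3 leaves much freedom, and one might hope that other directions avoid the slowdown. We show that they do not, even if they are chosen with knowledge of $Y_*$. Convergence proofs for IR use the merit function to bound the sum of the infeasibilities [2]. We use such a bound to limit the distance that the iterates can travel.

**Theorem 5.1** *Let Assumption A hold, let $f$ be a polynomial of degree at most two, and let the merit norm be the Frobenius norm. If $\eta$ is small enough, every run of Algorithm 2.1 with $X_0\in\mathcal U_\eta$ satisfies*

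$$|Y_k-Y_*|_4\ge\Big(1-\sqrt{2k/\kappa}\Big)\,|Y_0-Y_*|_4$$

*at all its iterates. In particular, at least $\kappa/8$ iterations are needed to halve this error.*

*Proof* Write $\theta=\theta_*$ and $\Phi_k=\theta[f(X_k)-f(Y_*)]+(\frac12-\theta)h_k$. Whenever $\theta_k=\theta$, (2) and (4) give

$$\Phi_k=\theta[f(Y_k)-f(Y_*)]+\sigma_k,\qquad\Phi_{k+1}+\tfrac12h_{k+1}\le\Phi_k. \tag{19}$$

By (13), $\Phi_0=\frac12\theta a(e_0)+O(\varepsilon_0^3)$.

We first show that the run stays near $Y_*$. For nonzero $U\in\mathcal S(Y_*)$, (10) implies

$$\tfrac12\theta b(U)+(1-\theta)n(U)\ge[1-\theta(1+M)]\,n(U)>\tfrac12n(U).$$

By continuity and (13), there are $\delta,c>0$, independent of $\eta$, with the following properties. If $X\in\Omega$ and $\|X-Y_*\|_F\le\delta$, then the first assertion of Lemma 3.3 applies, and $Y=R(X)$ satisfies

$$f(Y)-f(Y_*)\ge c\|Y-Y_*\|_F^2,\qquad\tfrac12\theta b(V)+(1-\theta)n(V)\ge c\|V\|_F^2\quad\text{for all }V\in\mathcal S(Y).$$

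Suppose that $X_0,\dots,X_k$ lie in this ball. Then $\theta_0=\dots=\theta_k=\theta$. Both summands of $\Phi_k$ in (19) are nonnegative, and $\Phi_k\le\Phi_0$. Hence $\varepsilon_k=O(\varepsilon_0)$ and $\sigma_k=O(\varepsilon_0^2)$.

Since $f$ has degree at most two, the accepted step $V=t_kE_k$ satisfies

$$\theta\langle\nabla f(Y_k),V\rangle+\tfrac12\theta b(V)+(1-\theta)n(V)\le\sigma_k .$$

By (13), $c\|V\|_F^2\le O(\varepsilon_0)\|V\|_F+O(\varepsilon_0^2)$. Therefore $\|X_{k+1}-Y_*\|_F=O(\varepsilon_0)$, with a constant independent of $k$. For small $\eta$, induction keeps the whole run in the ball.

We may now sum (19). Since $\Phi_k\ge0$ and $u_0$ is close to $\bar u$, for small $\eta$ we get

$$\sum_{j=1}^kh_j\le2\Phi_0\le2\theta\lambda\,n(e_0)=\frac2\kappa|e_0|_4^2 .$$

By Lemma 3.1, $|Y_j-Y_{j-1}|_4\le\sqrt{h_j}$. The triangle and Cauchy-Schwarz inequalities give $|Y_k-Y_0|_4\le\sqrt{2k/\kappa}\,|e_0|_4$, and the result follows. □

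The order of this bound is sharp. By Theorem 4.2 and (14), Newton runs that start close enough to $Y_*$ halve the same error within an absolute constant times $\kappa+1$ iterations.

## 6 An example with feasible initial points

The points constructed in Lemma 3.3 are slightly infeasible, and this is what lowers the penalty parameter. We now show that the algorithm can lower it by itself, from a feasible point and with any $\theta_{-1}$, including the value $0.999$ of [1]. The first step almost corrects $N-1$ orbitals and leaves a penalty parameter too small for the remaining one.

### 6.1 The problem and the directions

Let $K\ge2N$ and use the Frobenius merit norm. Function 2 of [1] is

$$f(X)=-\langle P,X\rangle,\qquad P=\operatorname{Diag}(I_N,0).$$

Its minimizer is $P$, where $a(U)=\|U\|_F^2$ on the tangent subspace.

Directions are computed as in [1, Sect. 7.2]. The conjugate gradient method (CG) is applied to the tangent subproblem, starting from zero, until it finds the minimizer or meets nonpositive curvature. In the latter case it returns its last iterate, or a positive multiple of $-G_k$ if this occurs at the first CG step. A direction that fails Step 3 or the angle safeguard [1, (60)] is replaced by $-G_k$.

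We use the classical decomposition of two subspaces by principal angles. Let $\omega_1/2,\dots,\omega_N/2$ be the principal angles between the ranges of $Y\in\mathcal G$ and $P$. There are $N$ mutually orthogonal planes such that, in an orthonormal basis of the $i$-th plane,

$$P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Y=\tfrac12\big(I+B(\omega_i)\big),\qquad B(\omega)=\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}.$$

Both matrices vanish on the orthogonal complement of these planes.

For $v\in\mathbb R^N$, let $E(v)\in\mathcal S(Y)$ have blocks $-\frac12v_iB'(\omega_i)$, and put $X=Y+E(v)$. Then $\|E(v)\|_F^2=|v|^2/2$. Since

$$B(\omega_i)-v_iB'(\omega_i)=\sqrt{1+v_i^2}\;B(\omega_i-\arctan v_i),$$

the matrix $R(X)$ has the same planes and the new, possibly negative, angles

$$\omega_i^+=\omega_i-\arctan v_i,\qquad\sin\omega_i^+=\frac{\sin\omega_i-v_i\cos\omega_i}{\sqrt{1+v_i^2}}. \tag{20}$$

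Direct calculation gives

$$h(X)=\frac{\sqrt2}4|v|_4^2,\qquad f(X)-f(Y)=-\frac12\sum_iv_i\sin\omega_i, \tag{21}$$

$$f(R(X))-f(X)=\frac12\sum_i\Big(\sqrt{1+v_i^2}-1\Big)\cos\omega_i^+. \tag{22}$$

Put $r=(\sin\omega_i)_i$ and $D=\operatorname{Diag}(\cos\omega_i)$. The projected gradient is $-E(r)$. The Hessian $E\mapsto\Lambda(Y)E+E\Lambda(Y)$ of the subproblem maps $E(v)$ to $E(Dv)$. Thus CG reduces to CG for $\frac12v^TDv-r^Tv$, and the planes are the same throughout the run.

We single out the first angle by writing

$$\omega=(\psi,\varphi),\qquad v=(x,y),\qquad\rho=|\sin\varphi|/\sin\psi,$$

where $\varphi,y\in\mathbb R^{N-1}$ and the sine acts componentwise. The following lemma shows that an error concentrated in the first plane remains concentrated.

**Lemma 6.1** *Suppose that $0<\psi\le11/4$, $\max_i|\varphi_i|<\pi/2$ and $\rho\le\frac12$. Let $(x,y)$ be a positive multiple of the computed direction. Then $x>0$ and $|y|\le2\rho x$. If also $x\le\psi/8$, the value of $\rho$ after this step and restoration satisfies $\rho^+\le\rho\exp(6x)$.*

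*Proof* Note that $|\varphi_i|\le\pi/6$ and $\cos\varphi_i\ge\cos\psi$.

Suppose first that $\psi\ge\pi/2$. A nonzero CG iterate $v$ produced before nonpositive curvature is met satisfies $v^TDv=r^Tv>0$. The norms of these iterates increase [11, Theorem 2.1], so $|v|$ is at least the norm $|r|^3/(r^TDr)$ of the first one. Therefore

$$r^Tv>0,\qquad\frac{v^TDv}{|v|^2}\le\frac{r^TDr}{|r|^2}.$$

These two properties also hold for $v=r$ and are preserved by positive scaling. So they hold for $(x,y)$.

Subtract $\cos\psi$ from both Rayleigh quotients. The positive numbers $\cos\varphi_i-\cos\psi$ are within a factor of two of each other, so

$$|y|^2\le2\rho^2(x^2+|y|^2).$$

Hence $|y|\le2\rho|x|$. It follows that $|y^T\sin\varphi|\le\frac12|x|\sin\psi$, and $r^Tv>0$ forces $x>0$.

By (20), $|\sin\varphi^+|\le\rho(\sin\psi+2x)$ and $\sin\psi^+\ge\sin\psi/\sqrt{1+x^2}$. Since $\sin\psi\ge\sin(11/4)>3/8$, for $x\le\psi/8<1$ we obtain

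$$\rho^+\le\rho\,(1+16x/3)\sqrt{1+x^2}\le\rho\exp(6x).$$

Suppose now that $\psi<\pi/2$. Then $D$ is positive definite and the direction is $D^{-1}r$ or $r$. In either case $x=\xi\sin\psi$ and $y_i=\xi_i\sin\varphi_i$, where

$$0<\xi_i\le\xi,\qquad\xi\cos\psi\le\xi_i\cos\varphi_i .$$

Thus $|y|\le\rho x$. If $x\le\psi/8$, then $\xi\le\pi/16<1$, so $0\le1-\xi_i\cos\varphi_i\le1-\xi\cos\psi$. By (20), $\rho^+\le\rho\sqrt{1+x^2}\le\rho\exp(6x)$. □

### 6.2 The number of iterations

Let $\mathcal O_N$ be the set of matrices in $\mathcal G$ whose angles satisfy

$$\frac\pi2<\psi<\pi,\quad\frac15<\sin\psi<\frac14,\qquad0<\varphi_i<\frac\pi2,\quad\frac15<N^{1/4}\sin\varphi_i<\frac14 .$$

Principal angles are continuous, so $\mathcal O_N$ is a nonempty open subset of $\mathcal G$.

**Theorem 6.1** *Fix the parameters of Algorithm 2.1. There are $N_0$ and $c>0$, depending only on these parameters, with the following property. If $N\ge N_0$, $K\ge2N$ and $X_0\in\mathcal O_N$, the run described in Sect. 6.1 satisfies, for all $k\ge1$,*

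$$\frac1{12}\exp\Big(-\frac{48k}{\sqrt N}\Big)\le\|G_k\|_F\le3\exp\Big(-\frac{c(k-1)}{\sqrt N}\Big).$$

*Consequently, for $0<\epsilon\le1/24$, the first $k$ with $\|G_k\|_F\le\epsilon$ is $\Theta(\sqrt N\log(1/\epsilon))$.*

*Proof* All asymptotic estimates in this proof are uniform in $K$ and $X_0$ as $N\to\infty$. Denote the angles of $Y_k$ by $(\psi_k,\varphi^k)$ and the accepted step by $v^k=(x_k,y^k)$. Put $z_k=|v^k|_4$ and $q_k=z_k/\psi_k$.

*The first iteration.* Feasibility gives $\theta_0=\theta_{-1}$ and $\sigma_0=0$. We have

$$\frac{N-1}{25\sqrt N}\le|\sin\varphi^0|^2\le\frac{\sqrt N}{16},\qquad r^TDr=|r|^2-O(1).$$

In particular, $\|G_0\|_F\to\infty$. The first CG iterate is $\xi r$, with $1\le\xi=1+O(N^{-1/2})$. The vector $p=(I-D)r$ satisfies

$$p^TDp=\cos\psi_0\,(1-\cos\psi_0)^2\sin^2\psi_0+O(N^{-1/2})<0 .$$

So $D$ is indefinite on the span of $r$ and $Dr$. The second CG direction lies in this span and is conjugate to $r$, so it has negative curvature. CG therefore returns $\xi r$. This direction passes the safeguards, because $\xi\ge\mu$ and $\gamma\xi\le1$ for large $N$.

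By (21), the unit step has infeasibility at most $\xi^2/32$ and decreases $f$ by $\xi|r|^2/2\to\infty$. Hence $t_0=1$. We have $\psi_0>2.88$ and $z_0\le2^{1/4}\xi/4<0.3$, so $q_0<1/8$. Formula (20) gives

$$2.6<\psi_1<11/4,\qquad\varphi_i^1=O(N^{-3/4}),\qquad\rho_1=O(N^{-1/4}).$$

By (22), $f(Y_1)-f(X_1)\ge(1-o(1))\sqrt N/100$. Then (2) implies, for large $N$ and all $k\ge1$,

$$\theta_k\le\theta_1\le\frac{h_1}{2[f(Y_1)-f(X_1)]}\le\bar\theta:=\frac2{\sqrt N}.$$

Increase $N_0$ so that $\bar\theta\le1/168$ and $\rho_1\exp(24)\le\frac12$.

*Later iterations.* We claim that, for every $k\ge1$, the angles of $Y_k$ satisfy the hypotheses of Lemma 6.1, and

$$q_k\le\tfrac67q_{k-1}+3\bar\theta\le\tfrac18. \tag{23}$$

The hypotheses hold at $k=1$. Suppose that they hold at the indices $1,\dots,k$, and that $q_j\le\frac18$ for $j<k$.

Since $\cos\varphi_i^k>0$, (21) and (22) give $f(Y_k)-f(X_k)\ge-x_{k-1}^2/4\ge-h_k$. Hence $\sigma_k\le h_k/2$. By Lemma 6.1 and (21), $f(Y_k)-f(X_{k+1})\le x_k\sin\psi_k\le z_k\psi_k$. The test (4) now yields

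$$(1-\bar\theta)z_k^2\le\tfrac12z_{k-1}^2+2\sqrt2\,\bar\theta\psi_kz_k .$$

Thus $z_k^2\le\frac9{16}z_{k-1}^2+3\bar\theta\psi_kz_k$, and so $z_k\le\frac34z_{k-1}+3\bar\theta\psi_k$. Dividing by $\psi_k\ge\frac78\psi_{k-1}$ proves (23).

It follows that $0<\psi_{k+1}<\psi_k$ and $|\varphi_i^{k+1}|\le\pi/6+z_k<\pi/2$. Since $0<x_j<1$ for $j\le k$,

$$\sum_{j=1}^kx_j\le\frac4\pi\sum_{j=1}^k\arctan x_j\le\frac4\pi\psi_1<4 .$$

Lemma 6.1 gives $\rho_{k+1}\le\rho_1\exp(24)\le\frac12$. This completes the induction.

*The lower bound.* By (23), $q_j\le\frac18(6/7)^j+21\bar\theta$. We also have $\psi_{j+1}\ge(1-q_j)\psi_j$, and $\log(1-q)\ge-8q/7$ for $0\le q\le\frac18$. Therefore

$$\psi_k\ge\psi_0\exp(-1-24\bar\theta k)\ge\exp(-48k/\sqrt N).$$

By concavity, $\sin\psi\ge\psi/8$ on $[0,11/4]$. Hence $\|G_k\|_F\ge\sin\psi_k/\sqrt2\ge\psi_k/12$ for $k\ge1$.

*The upper bound.* By (21), (22) and $|v|^2\le\sqrt N|v|_4^2$, we have $f(Y_k)-f(X_k)\le\sqrt N\,h_k$. Step 2 then guarantees

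$$\theta_k\ge\min\Big\{\theta_{-1},\frac1{4(1+\sqrt N)}\Big\}.$$

Since $f$ is linear, (3) holds for every $t>0$. Since $\|E_k^2\|_F\le\|E_k\|_F^2$, every $t\le\gamma\theta_k$ also satisfies (4). Thus $t_k\ge\gamma\theta_k/2$.

For $k\ge1$, the inequality $|y^k|\le x_k$ and Step 3 give

$$\sqrt2\,x_k\ge|v^k|\ge t_k\mu\sin\psi_k\ge t_k\mu\psi_k/8 .$$

Hence $\psi_{k+1}\le\psi_k-\pi x_k/4\le(1-c/\sqrt N)\psi_k$ for a suitable $c>0$. Finally, $\rho_k\le\frac12$ implies $\|G_k\|_F\le\psi_k$, and $\psi_1<3$. □

The slowdown in this example is caused by the acceptance test. Once $\psi_k<\pi/2$, the Newton direction is $v_i=\tan\omega_i$. By (20), the unit Newton step followed by restoration would give the exact solution, yet it is never taken.

Even unit projected gradient steps, taken without any test, do much better. They give $\omega_i^+=\omega_i-\arctan(\sin\omega_i)\in[0,\omega_i^3/2]$. From $\mathcal O_N$, one such step makes $|\varphi|=O(N^{-1/4})$, and a bounded number of further steps makes $\psi<1$. Accuracy $\epsilon$ is then reached in $O(\log\log(1/\epsilon))$ iterations, uniformly in $N$.

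## 7 Final remarks

The unit-step hypothesis in [1] is essential. Without it, exact restoration and exact Newton directions can give only linear convergence on open sets of initial points. The number of iterations can also grow like $\sqrt N$ on problems whose gap and conditioning do not depend on $N$.

Corollary 4.1 separates the two difficulties for linear objectives. The dependence of the local rate on the dimension comes from the Frobenius norm, and it disappears with the trace norm. That norm needs no diagonalization at tangent trial points, where it gives $h(Y+E)=\|E\|_F^2$. The persistent rejection of unit steps, in contrast, occurs for every merit norm.

These are worst-case results. The open sets may be small, and the threshold $N_0$ given by our proof is very large; we have not optimized it. The advantage of the local method over the global one in many experiments of [1] is consistent with Theorem 4.1, but we have not run experiments to test this explanation. Our bounds do not cover the sharp Lagrangian or nonmonotone variants [6–8].
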